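# Regret Below $\sqrt T$ for Continuum-Armed Bandits with Flat Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic continuum-armed bandits, Auer, Ortner and Szepesvári obtained regret $\tilde O(\sqrt T)$ when the second derivative of the mean payoff function does not vanish at the maxima. We ask what the best rate is when it does vanish. Later work recovered the square-root rate for such flat maxima. We show that they make the problem strictly easier. One algorithm without parameters has expected regret $\tilde O(T^{2/(2+m)})$ on every real analytic payoff function on $[0,1]^d$ with interior maxima, where $m$ is the order of the flattest maximum. The maxima may be arbitrarily singular and need not be isolated. For Bernoulli payoffs with means in $(0,1)$, the exponent is exact function by function: no algorithm improves it on a set of translates of positive measure. If the function only has an expansion of order $s$ at maxima of order $\alpha$, where $s>\alpha\ge2$, the minimax regret is $\Theta(T^\gamma)$ with $1/\gamma=2+(\alpha-2)(s-\alpha)/(2s-\alpha)$.

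## 1 Introduction

In a continuum-armed bandit problem on $\mathcal X=[0,1]^d$, a learner picks arms $X_1,X_2,\ldots\in\mathcal X$. After picking $X_t$ it observes a payoff $Y_t\in[0,1]$. Given the past, the distribution of $Y_t$ depends only on $X_t$ and has unknown mean $b(X_t)$. Write $b^*\triangleq\sup b$, let $X^*$ be the set of maxima, and let $\Delta\triangleq b^*-b$ be the loss function. The regret $R_T\triangleq Tb^*-\sum_{t\le T}Y_t$ satisfies

$$\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Delta(X_t).$$

Building on Kleinberg [2], Auer, Ortner and Szepesvári [1] described the one-dimensional problem by two exponents, defined by

$$\Delta(x)\le L|x-x^*|^\alpha\quad(x^*\in X^*),\qquad \operatorname{vol}\{\Delta<\varepsilon\}\le M\varepsilon^\beta. \tag{1}$$

They impose the first condition only at the maxima, so $\alpha$ may be arbitrarily large. For $\beta<1$ they show that the optimal regret exponent under (1) is $\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}$. Since $\alpha\beta\le1$, this is never below $1/2$, however flat the maxima are. Their Theorem 1, which weakens assumptions of Cope [3], attains the exponent $1/2$ for finitely many maxima with $b''(x^*)\ne0$.

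Subsequent work treats a vanishing second derivative as an obstacle, and aims to recover the same rate. Zooming algorithms [4,5] do so when given a metric that fits the shape of the maxima. Bull [6] obtains $\tilde O(\sqrt T)$ for maxima such as $-x^4$ or $-x^2-y^4$ without knowing their shape. Combes and Proutière [7] obtain it for unimodal functions with $\Delta(x)\sim C|x-x^*|^\alpha$. Higher-order Hölder smoothness [8] and level-set volumes [9] have also been exploited. For quadratic maxima the rate $\sqrt T$ cannot be improved [10]. To our knowledge, no better rate has been shown for flat maxima of unknown shape.

We show that the optimal rate for flat maxima is polynomially smaller. Let $m$ be the largest order to which $\Delta$ vanishes at a maximum.

- One algorithm has regret $\tilde O(T^{2/(2+m)})$ for all analytic $b$ with interior maxima (Theorem 1). For example, a quartic maximum costs $T^{1/3}$. Apart from $m$, neither the dimension nor the geometry of $X^*$ affects the exponent.
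- A learner who is told $b$ up to a translation cannot improve this exponent, except on a null set of translations (Theorem 3).
- Under finite smoothness, required only at the maxima, we determine the minimax regret up to constants (Theorems 2 and 4). Flatness alone does not beat $\sqrt T$ [1], nor does smoothness alone [10], but any amount of both does.

The idea is that $n$ samples determine every derivative of an analytic function to accuracy about $n^{-1/2}$. If they also determined a maximum of order $m$ to that accuracy, the regret would be about $n+Tn^{-m/2}$, which gives the claimed rate. Maximizing the estimated function does not achieve this, because a flat maximum is unstable under perturbation. We show instead that one of the flattest maxima is always a *nonsingular* solution of equations with rational coefficients in the derivatives of $b$. Nonsingular solutions are stable. There are only countably many such systems of equations, so the learner can search for a correct one.

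Several ingredients are borrowed. The existence of the equations is a variant of a desingularization argument of Wilkie [11]. Testing countably many exact hypotheses goes back to Cover [12], confining superefficiency to a null set to Le Cam [13], and coefficient thresholding to Donoho and Johnstone [14]. Bounding information by regret is the method of [10]. Locating a nondegenerate maximum by repeated local fits is due to Belitser et al. [15]. Closest to our finite-smoothness result is the work of Akhavan et al. [16] on minimizing a strongly convex derivative from noisy function values. On the line and for even $\alpha$, the accuracy of our last fitting step corresponds to their rate for the derivative of order $\alpha-2$. Their objective is that derivative, whereas ours is the cumulative payoff.

## 2 Problem Setup and Algorithm

This section contains our two assumptions, the main algorithm and a plan of the paper. We write $|\cdot|$ for the Euclidean norm, and $|\nu|$ for the order of a multi-index $\nu$. The constants $c,C>0$ may change from line to line and never depend on $T$.

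**Assumption 1.** *The function $b$ extends to a $C^\infty$ function on a neighborhood of $\mathcal X$, and $X^*\subset(0,1)^d$. Near each $x^*\in X^*$, at least one of the following holds:*

*(a) $b$ is real analytic and not constant;*

*(b) $\Delta(x)\ge c|x-x^*|^N$ for some $c,N>0$.*

For $k\ge1$ define

$$Z_k\triangleq\{x\in\mathcal X:\ \partial^\nu\Delta(x)=0\text{ for all }0\le|\nu|<k\}.$$

These sets are compact and decreasing, and $Z_1=Z_2=X^*$. Their intersection is empty, since under (a) or (b) the Taylor series of $\Delta$ at a maximum is nonzero. Hence

$$m\triangleq\max\{k:Z_k\ne\emptyset\}$$

is finite and at least $2$. It is the largest $\alpha$ for which the first inequality in (1) holds at *some* maximum. By Taylor's theorem,

$$\Delta(x)\le C\operatorname{dist}(x,Z_m)^m. \tag{2}$$

Our second assumption, like (1), requires no continuity away from the maxima. Fix real numbers $s>\alpha\ge2$, constants $\ell,L>0$ and $0<\rho<1/2$. Let $V$ be the span of the functions on $\mathbb R^d$ given by

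$$u^\nu\quad(\alpha\le|\nu|<s)\qquad\text{and}\qquad |u|^\alpha u^\nu\quad(\alpha+|\nu|<s).$$

Each $p\in V$ is a $C^2$ function and is uniquely a sum of positively homogeneous parts $p_a$ of degrees $a\in[\alpha,s)$. Set $\|p\|\triangleq\sum_a\max_{|u|\le1}|p_a(u)|$ and

$$\mathcal K\triangleq\{p\in V:\ \|p\|\le L,\ \ p_\alpha(u)\ge\ell|u|^\alpha\text{ for all }u\}.$$

This set is compact. If $p\in\mathcal K$ and $0<h\le1$, then $h^{-\alpha}p(h\,\cdot)\in\mathcal K$.

**Assumption 2.** *The function $b$ is measurable, $\emptyset\ne X^*\subset[\rho,1-\rho]^d$, and $\Delta(x)\ge\ell\operatorname{dist}(x,X^*)^\alpha$ on $\mathcal X$. For each $x^*\in X^*$ there is $p\in\mathcal K$ with*

$$|\Delta(x)-p(x-x^*)|\le L|x-x^*|^s\qquad\text{for all }x\in\mathcal X.$$

For even $\alpha$ and suitable constants, this covers every $C^s$ function with finitely many maxima, all interior, near which $\Delta(x)\asymp|x-x^*|^\alpha$. In that case $p$ is the Taylor polynomial.

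The algorithm for Assumption 1 needs a basis and a list of equations. Let $\mu$ be the law of $((1+\cos U_i)/2)_{i\le d}$, where $U$ is uniform on $[0,\pi]^d$. Let $\phi_k$, $k\in\mathbb N_0^d$, be the products of Chebyshev polynomials that form an orthonormal basis of $L^2(\mu)$. They satisfy $|\phi_k|\le2^{d/2}$.

A *differential polynomial* $P$ is a polynomial with rational coefficients in $x_1,\ldots,x_d$ and finitely many variables $y_\nu$, $\nu\in\mathbb N_0^d$. For smooth $f$, the function $P[f]$ is obtained by substituting $\partial^\nu f(x)$ for $y_\nu$. A *system* is a $d$-tuple $F$ of differential polynomials. We write $JF[f]$ for the Jacobian determinant of the map $x\mapsto F[f](x)$. By the chain rule, $JF$ is again a differential polynomial. Fix an enumeration of all pairs $(F,\kappa)$, where $F$ is a system and $\kappa$ is a positive integer. The algorithm is shown in Figure 1.

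> **For epochs** $j=1,2,\ldots$, with $n=2^j$, $\lambda=n^{-1/2}\ln n$ and $\tau=n^{-1/4}$:
>
> 1. **Explore.** Play $n$ independent arms drawn from $\mu$. For $k\in\{0,\ldots,n-1\}^d$, let $\hat c_k$ be the average of $Y_t\phi_k(X_t)$ over these plays. Set
> $$\hat b=\sum_{k:\,|\hat c_k|>2\lambda}\hat c_k\phi_k,\qquad\hat\Delta=\max_{\mathcal X}\hat b-\hat b.$$
> 2. **Estimate the order.** Let $\hat Z_k=\{x\in\mathcal X:|\partial^\nu\hat\Delta(x)|\le\tau\text{ for all }|\nu|<k\}$. Let $\hat m$ be the largest integer $k\in[1,\sqrt j]$ with $\hat Z_k\ne\emptyset$.
> 3. **Solve.** Let
> $$S(F,\kappa)=\{x\in\hat Z_{\hat m}:\ |F[\hat b](x)|\le\tau,\ |JF[\hat b](x)|\ge1/\kappa\}.$$
> Among the first $j$ pairs, select the first with $S(F,\kappa)\ne\emptyset$. Let $\hat x$ minimize $|F[\hat b]|$ over $S(F,2\kappa)$, with ties broken lexicographically. If no pair qualifies, let $\hat x$ be the center of $\mathcal X$.
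> 4. **Commit.** Play $\hat x$ for $\lceil n^{1+\hat m/2}\rceil$ steps.

**Fig. 1.** The ESC (explore, solve, commit) algorithm, which has no parameters

Section 3.1 bounds the regret of ESC under Assumption 1. Section 3.2 gives a local algorithm and a uniform bound under Assumption 2. Section 4 applies these bounds to examples. Section 5 proves that both rates are optimal, and that the alternative (a) or (b) cannot be dropped from Assumption 1.

## 3 Bounds on the Expected Regret

### 3.1 Bounds Under Assumption 1

In this subsection, constants and the meaning of "large $j$" may depend on $b$, but are not random. Let $\|f\|_{C^q}\triangleq\max_{|\nu|\le q}\max_{\mathcal X}|\partial^\nu f|$ and $c_k\triangleq\int b\phi_k\,d\mu$. Let $E_j$ be the event that $|\hat c_k-c_k|\le\lambda$ for all coefficients computed in epoch $j$. Hoeffding's inequality gives

$$\mathbb P(E_j^c)\le\pi_j\triangleq2n^d\exp(-2^{-d-1}\ln^2n). \tag{3}$$

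**Lemma 1.** *For every $q$ there are deterministic numbers $\varepsilon_q(n)\le n^{-1/2+o(1)}$ such that $\|\hat b-b\|_{C^q}\le\varepsilon_q(n)$ on $E_j$ for all large $j$. If $b$ is analytic on a neighborhood of $\mathcal X$, then $\varepsilon_q(n)\le Cn^{-1/2}(\ln n)^{2q+d+1}$.*

*Proof.* Up to bounded factors, the $c_k$ are the Fourier coefficients of the periodic function $u\mapsto b(((1+\cos u_i)/2)_i)$. They therefore decay faster than any power of $|k|$, and exponentially in the analytic case. Markov's inequality for polynomials gives $\|\phi_k\|_{C^q}\le C(1+|k|)^{2q}$. Hence $b=\sum_kc_k\phi_k$ in every $C^q$.

On $E_j$, a retained coefficient has $|c_k|>\lambda$ and error at most $\lambda$. A discarded coefficient has $|c_k|\le3\lambda$. For large $j$, a coefficient that is not computed has $|c_k|\le\lambda$. So every coefficient has error at most $3\min\{|c_k|,\lambda\}$. For any $\eta\in(0,1)$ we get

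$$\|\hat b-b\|_{C^q}\le\varepsilon_q(n)\triangleq C\sum_k(1+|k|)^{2q}\min\{|c_k|,\lambda\}\le C\lambda^{1-\eta}\sum_k(1+|k|)^{2q}|c_k|^\eta .$$

The last sum is finite for each $\eta$, which proves the first claim. In the analytic case it is $O(\eta^{-2q-d})$, and we take $\eta=1/\ln n$. □

The next lemma shows that the search in step 3 has something to find.

**Lemma 2.** *Under Assumption 1 there are $z\in Z_m$ and a system $F$ with $F[b](z)=0$ and $JF[b](z)\ne0$.*

*Proof.* Let $\mathcal A$ be the set of all functions $P[b]$. It is a ring, it is closed under partial differentiation, and it contains $b$, the coordinate functions and the rational constants. For $z\in Z_m$ put

$$I_z\triangleq\{f\in\mathcal A:f(z)=0\},\qquad r(z)\triangleq\dim\operatorname{span}_{\mathbb R}\{\nabla f(z):f\in I_z\}.$$

Choose $z\in Z_m$ with the largest value $r=r(z)$, and choose $f_1,\ldots,f_r\in I_z$ with independent gradients at $z$. If $r=d$, these functions give the required system. We assume $r<d$ and derive a contradiction.

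After renumbering the coordinates, the minor $M\triangleq\det(\partial_kf_i)_{i,k\le r}$ is nonzero at $z$. (If $r=0$, set $M=1$.) Define

$$Dg\triangleq\det\frac{\partial(f_1,\ldots,f_r,g)}{\partial(x_1,\ldots,x_{r+1})}.$$

Expanding along the last row shows that $D$ is a vector field with coefficients in $\mathcal A$, and that its coefficient of $\partial_{r+1}$ is $M$. Clearly $Df_i=0$ for $i\le r$. If $g\in I_z$, then $\nabla g(z)$ lies in the span of the $\nabla f_i(z)$, so $Dg(z)=0$. Thus $D$ maps $I_z$ into itself.

Let $x(t)$ be the integral curve of $D$ with $x(0)=z$. For $g\in I_z$ and every $k\ge0$,

$$\frac{d^k}{dt^k}g(x(t))\Big|_{t=0}=D^kg(z)=0 .$$

This applies to $g=\partial^\nu b$ for $1\le|\nu|<m$, and in particular to the components of $\nabla b$. As $\Delta(z)=0$, all the functions $t\mapsto\partial^\nu\Delta(x(t))$ with $0\le|\nu|<m$ vanish to infinite order at $t=0$. Since $x_{r+1}'(0)=M(z)\ne0$, alternative (b) fails at $z$.

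Hence $b$ is analytic near $z$, and so are $D$ and $x(t)$. The functions above then vanish identically near $t=0$. This means that $x(t)\in Z_m$ for small $t$.

Choose a small $t$ for which $a\triangleq x_{r+1}(t)$ is rational and $M(x(t))\ne0$. The functions $f_1,\ldots,f_r$ and $x_{r+1}-a$ belong to $\mathcal A$ and vanish at $x(t)$. Their gradients there are independent, because their minor in the first $r+1$ coordinates is $M(x(t))$. So $r(x(t))\ge r+1$, contrary to the choice of $z$. □

**Lemma 3.** *There is $q$ such that, on $E_j$ and for all large $j$, we have $\hat m=m$ and $\Delta(\hat x)\le C\varepsilon_q(n)^m$.*

*Proof.* By Lemma 2 there are a pair $(F_0,\kappa_0)$ and a point $z_0\in Z_m$ with $F_0[b](z_0)=0$ and $|JF_0[b](z_0)|>1/\kappa_0$. Let $\mathcal L$ be the finite list of pairs up to and including this one. Take $q\ge m$ so large that $F$ and $JF$ involve only derivatives of order at most $q$, for every pair in $\mathcal L$. Write $\varepsilon=\varepsilon_q(n)$, so that $\varepsilon=o(\tau)$.

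Assume that $E_j$ holds and that $j$ is large. Then $\|\hat\Delta-\Delta\|_{C^q}\le2\varepsilon$. Since polynomials are locally Lipschitz, every pair in $\mathcal L$ satisfies

$$|F[\hat b]-F[b]|+|JF[\hat b]-JF[b]|\le C\varepsilon\quad\text{on }\mathcal X. \tag{4}$$

*The order.* We have $Z_m\subset\hat Z_m$. Since $Z_{m+1}=\emptyset$, the function $\max_{|\nu|\le m}|\partial^\nu\Delta|$ has a positive minimum on $\mathcal X$, so $\hat Z_{m+1}=\emptyset$. Thus $\hat m=m$. By (4), $z_0\in S(F_0,\kappa_0)$, so the algorithm selects a pair from $\mathcal L$.

*The selected pair.* For $(F,\kappa)\in\mathcal L$ and $\kappa'\in\{\kappa,2\kappa\}$, define

$$S^*(F,\kappa')\triangleq\{z\in Z_m:\ F[b](z)=0,\ |JF[b](z)|\ge1/\kappa'\}.$$

This set is compact and consists of nonsingular zeros of $F[b]$, so it is finite. It is the zero set of the continuous function

$$\max_{|\nu|<m}|\partial^\nu\Delta|+|F[b]|+\big(1/\kappa'-|JF[b]|\big)_+ ,$$

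and this function is at most $C\tau$ on $S(F,\kappa')$. By compactness, any fixed open set containing $S^*(F,\kappa')$ also contains $S(F,\kappa')$ for large $j$. This has two consequences.

First, if $S^*(F,\kappa)$ is empty, so is $S(F,\kappa)$. Hence the selected pair has $S^*(F,\kappa)\ne\emptyset$.

Second, each $z\in S^*(F,2\kappa)$ has a neighborhood on which $|F[b](x)|\ge c|x-z|$. These neighborhoods cover $S(F,2\kappa)$, and therefore

$$\operatorname{dist}(x,Z_m)\le C|F[b](x)|\qquad\text{for all }x\in S(F,2\kappa). \tag{5}$$

*The selected point.* Let $(F,\kappa)$ be the selected pair and take $z\in S^*(F,\kappa)$. By (4), $z\in S(F,2\kappa)$ and $|F[\hat b](z)|\le C\varepsilon$. The choice of $\hat x$ gives $|F[\hat b](\hat x)|\le C\varepsilon$, and (4) then gives $|F[b](\hat x)|\le C\varepsilon$. The claim follows from (5) and (2). □

**Theorem 1.** *For every $b$ satisfying Assumption 1, ESC achieves*

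$$\mathbb E[R_T]\le T^{\frac2{2+m}+o(1)}.$$

*If moreover $b$ is analytic on a neighborhood of $\mathcal X$, then $\mathbb E[R_T]=O\big(T^{\frac2{2+m}}(\ln T)^C\big)$, with constants depending on $b$.*

*Proof.* Let Lemma 3 apply for $j\ge j_0$. Let $j_1\ge j_0$ be the smallest index with $2^{j_1(1+m/2)}\ge T$, so that $2^{j_1}=O(T^{2/(2+m)})$. On $E_{j_1}$, the first $T$ steps lie in the first $j_1$ epochs. By (3), the complement of $E_{j_1}$ contributes at most $T\pi_{j_1}=O(1)$ to the expected regret.

Epoch $j$ has length at most $3\cdot2^{j(1+\sqrt j/2)}$, whereas $\pi_j\le Ce^{-cj^2}$. So the epochs $j<j_0$, together with the epochs in which $E_j$ fails, contribute $O(1)$ in expectation.

By Lemma 3, each remaining epoch loses at most $n+Cn^{1+m/2}\varepsilon_q(n)^m$. By Lemma 1 this is $n^{1+o(1)}$, and it is $O(n(\ln n)^C)$ in the analytic case. Summing over $j\le j_1$ proves the theorem. □

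### 3.2 Bounds Under the Pointwise Assumption (Assumption 2)

Here constants depend only on $d,\alpha,s,\ell,L,\rho$. The learner knows these parameters and $T$; the doubling trick removes the need to know $T$. Put

$$\gamma\triangleq\frac{2s-\alpha}{2s+\alpha(s-\alpha)},\qquad h\triangleq T^{-\frac1{2s+\alpha(s-\alpha)}},\qquad\text{so that}\quad h^{\alpha-2s}=Th^{\alpha(s-\alpha+1)}=T^\gamma. \tag{6}$$

Assumption 2 implies $\Delta(x)\le C|x-x^*|^\alpha$ for all $x^*\in X^*$. We first show that the position of a peak depends stably on finitely many of its values, even when its height and shape are unknown.

**Lemma 4.** *There are a finite subset $G$ of the unit ball and $\omega\in(0,1]$ such that, for all $p,q\in\mathcal K$, $a\in\mathbb R$ and $|\theta|,|\theta'|\le\omega$,*

$$|\theta-\theta'|\le C\max_{u\in G}|a+p(u-\theta)-q(u-\theta')|.$$

*Proof.* Let $W$ be the space of functions on the unit ball spanned by the constants, the elements of $V$ and their first partial derivatives. It has finite dimension, so there is a finite set $G$ for which $\|f\|_G\triangleq\max_G|f|$ is a norm on $W$.

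For $p\in\mathcal K$, consider the linear map $(a,v,w)\mapsto a+v-w\cdot\nabla p$ from $\mathbb R\times V\times\mathbb R^d$ to $W$. We claim that it is injective. If the image of $(a,v,w)$ is zero, so is its homogeneous part of degree $\alpha-1$, which is $-w\cdot\nabla p_\alpha$. Euler's identity gives $0=w\cdot\nabla p_\alpha(w)=\alpha p_\alpha(w)\ge\alpha\ell|w|^\alpha$. Thus $w=0$, and then $a=0$ and $v=0$. Since $\mathcal K$ is compact, we obtain

$$\|a+v-w\cdot\nabla p\|_G\ge c(\|v\|+|w|)\qquad\text{uniformly in }p\in\mathcal K.$$

Now take $v=p-q$ and $w=\theta-\theta'$. Then

$$a+p(u-\theta)-q(u-\theta')=a+v(u-\theta')+p(u-\theta)-p(u-\theta').$$

On the ball of radius $2$, the gradient of $v$ is bounded by $C\|v\|$ and the Hessian of $p$ by $C$. So the right-hand side differs from $a+v(u)-w\cdot\nabla p(u)$ by at most $C\omega(\|v\|+|w|)$. It suffices to choose $\omega\le c/(2C)$. □

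**A Fitting Step.** The input is a center $x\in[\rho,1-\rho]^d$, a scale $g\le\rho$ and an integer $N$. Play each arm $x+gu$, $u\in G$, exactly $N$ times, and let $\bar Y_u$ be its average payoff. Minimize

$$\max_{u\in G}|\bar Y_u-a+g^\alpha q(u-\theta')|$$

over $a\in[0,1]$, $q\in\mathcal K$ and $|\theta'|\le\omega$. The output $x'$ is the projection of $x+g\theta'$ onto $[\rho,1-\rho]^d$.

Suppose that $|x-x^*|\le\omega g$ for some $x^*\in X^*$, and let $\xi\triangleq\max_u|\bar Y_u-b(x+gu)|$. The step loses at most $CNg^\alpha$. The true parameters $b^*$, $g^{-\alpha}p(g\,\cdot)$ and $(x^*-x)/g$ are feasible and have residual at most $\xi+L(2g)^s$. The same bound therefore holds for the minimizer. Applying Lemma 4 to the difference of the two fits gives

$$|x'-x^*|\le Cg^{1-\alpha}(\xi+g^s). \tag{7}$$

**Theorem 2.** *There is an algorithm with $\mathbb E[R_T]\le CT^\gamma$ for every $b$ satisfying Assumption 2.*

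*Proof.* We may assume that $T$ is large. Let $\zeta\triangleq1+(s-\alpha)/2$, and fix an integer $I\ge1$ with $(2d+4\alpha)\zeta^{-I}\le(2s-\alpha)/2$. Define scales $h_i\triangleq h^{\zeta^{i-I}}$ for $0\le i\le I$, so that $h_{i+1}=h_i^\zeta$ and $h_I=h$. The algorithm has three parts and stops whenever time runs out.

*Initialization.* Take a grid of mesh at most $h_0^2$ in $[\rho,1-\rho]^d$, with $O(h_0^{-2d})$ points. Play each point $\lceil h_0^{-4\alpha}\ln T\rceil$ times, and let $x_0$ have the best average. By the choice of $I$, this takes $O(T^{\gamma/2}\ln T)$ steps. By Hoeffding's inequality, with probability $1-O(1/T)$ all averages are accurate to $h_0^{2\alpha}$. In that case $\Delta(x_0)\le Ch_0^{2\alpha}$, so $|x_0-x^*|\le Ch_0^2\le\omega h_0$ for some $x^*\in X^*$.

*Refinement.* For $i=0,\ldots,I-1$, obtain $x_{i+1}$ by a fitting step with center $x_i$, scale $h_i$ and $N=\lceil h_i^{-2s}\ln T\rceil$. Suppose that $|x_i-x^*|\le\omega h_i$. The step then loses at most $Ch_i^{\alpha-2s}\ln T\le CT^{\gamma/\zeta}\ln T$. With conditional probability at least $1-2|G|T^{-2}$ we have $\xi\le h_i^s$, and (7) gives

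$$|x_{i+1}-x^*|\le Ch_i^{s-\alpha+1}=Ch_i^{(s-\alpha)/2}h_{i+1}\le\omega h_{i+1}.$$

The total probability of a failure so far is $O(1/T)$, which adds $O(1)$ to the expected regret.

*Last step.* Perform a fitting step with center $x_I$, scale $h$ and $N=\lceil h^{-2s}\rceil$, and play its output until time $T$. Integrating Hoeffding's bound gives $\mathbb E[\xi^\alpha]\le Ch^{s\alpha}$, conditionally on the past. If no failure has occurred, (7) shows that the expected loss of this part is at most

$$Ch^{\alpha-2s}+CTh^{\alpha(s-\alpha+1)}.$$

By (6), this is $O(T^\gamma)$. □

## 4 Results for Particular Payoff Functions

**Smooth functions on the line.** Let $d=1$, and let $b$ be a $C^\infty$ function with interior maxima that satisfies the volume condition in (1) for some $\beta>0$. That condition excludes zeros of $\Delta$ of infinite order. So Assumption 1 holds and $X^*$ is finite. It follows that $\operatorname{vol}\{\Delta<\varepsilon\}\asymp\varepsilon^{1/m}$, and the largest admissible $\beta$ is $1/m$. For this $\beta$, Theorem 1 reads

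$$\mathbb E[R_T]\le T^{\frac{2\beta}{1+2\beta}+o(1)}.$$

Under (1) alone, a larger near-optimal set makes the problem harder. For smooth functions the dependence is reversed.

**Singular maxima.** Let $(u,v)$ be unknown analytic coordinates centered at a unique interior maximum. The loss $u^2+v^4$ has $m=2$ and exponent $1/2$. The loss $u^4+v^6$ has $m=4$ and exponent $1/3$.

Now suppose that $\Delta=f^2$, where $f$ is the product of the defining quadratics of two interior circles that cross transversally. The maxima are the points of the two circles. All have order $2$, except the two crossings, which have order $4$. The first condition in (1) holds only with $\alpha\le2$, but ESC finds a crossing and has regret $\tilde O(T^{1/3})$.

**Finite smoothness.** The exponent in (6) satisfies

$$\frac1\gamma=2+\frac{(\alpha-2)(s-\alpha)}{2s-\alpha}.$$

It equals $1/2$ for $\alpha=2$ and tends to $1/2$ as $s\downarrow\alpha$. It is smaller than $1/2$ whenever $2<\alpha<s$, and tends to $2/(2+\alpha)$ as $s\to\infty$. A quartic maximum has exponent $3/7$ for $s=5$ and $2/5$ for $s=6$.

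## 5 Lower Bounds on the Regret

In this section payoffs are Bernoulli. All three lower bounds rest on the following lemma.

**Lemma 5.** *Let $b_0,b_1$ be mean payoff functions with losses $\Delta_0,\Delta_1$. Suppose that on $\mathcal X$,*

$$b_1(1-b_1)\ge\sigma^2>0\qquad\text{and}\qquad(b_0-b_1)^2\le\eta(\Delta_0+\Delta_1).$$

*Let an algorithm have expected regret at most $r>0$ after $T$ steps on both functions, and let $\mathbb P_i$ be its law under $b_i$.*

*(i) If $\eta r\le\sigma^2/40$, then $\mathbb P_0\big(\sum_{t\le T}\Delta_1(X_t)\le4r\big)\ge1/2$.*

*(ii) If $\Delta_0+\Delta_1\ge\varepsilon$ on $\mathcal X$, then $r\ge\min\{\sigma^2/(40\eta),\ T\varepsilon/8\}$.*

*Proof.* Let $B_t$ be the event $\sum_{i\le t}\Delta_1(X_i)\le4r$, which is determined before $Y_t$ is drawn. Let $\mathbb Q$ be the law of the first $T$ steps when $Y_t$ has mean $b_1(X_t)$ on $B_t$ and mean $b_0(X_t)$ otherwise. The events $B_t$ decrease, so $\mathbb Q(B_T)=\mathbb P_1(B_T)$. By Markov's inequality this is at least $3/4$.

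The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le\frac\eta{\sigma^2}\,\mathbb E_0\sum_{t\le T}\mathbb I_{B_t}\,(\Delta_0+\Delta_1)(X_t)\le\frac{5\eta r}{\sigma^2}\le\frac18 .$$

Pinsker's inequality proves (i).

For (ii), suppose that $\eta r\le\sigma^2/40$. By (i) and Markov's inequality, with $\mathbb P_0$-probability at least $1/4$ both $\sum_t\Delta_0(X_t)$ and $\sum_t\Delta_1(X_t)$ are at most $4r$. Hence $T\varepsilon\le8r$. □

No lower bound can hold for a single prescribed function, since an algorithm may happen to play its maximum throughout. An unknown translation is enough to rule this out.

**Theorem 3.** *Let $b$ satisfy Assumption 1, with $0<b<1$ on $\mathcal X$, and fix a smooth extension of it. There is $\theta_0>0$ such that, for $\theta\in\Theta\triangleq[-\theta_0,\theta_0]^d$, the functions $b(\cdot-\theta)$ satisfy Assumption 1 with the same $m$, and the following holds. For every algorithm and almost every $\theta\in\Theta$,*

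$$\limsup_{T\to\infty}\frac{\mathbb E_\theta[R_T]}{T^{2/(2+m)}}>0,\qquad\text{and}\qquad\mathbb E_\theta[R_T]\ge\frac{T^{2/(2+m)}}{\ln^2T}\ \text{ for all large }T.$$

*Proof.* Let $\mathcal X_i\triangleq[-i\theta_0,1+i\theta_0]^d$ for $i=1,2$. Choose $\theta_0$ so small that $X^*+\Theta\subset(0,1)^d$ and that, on $\mathcal X_2$, the function $b$ is smooth, $b(1-b)\ge\sigma^2>0$, and $\Delta>0$ outside $X^*$. The translate by $\theta$ then has loss $\Delta(\cdot-\theta)$, and the first assertion is clear.

*Comparing two translates.* We use Glaeser's argument [17]. Let $H$ bound both $\|\nabla^2\Delta\|$ and $|\nabla\Delta|/\theta_0$ on $\mathcal X_2$. For $y\in\mathcal X_1$,

$$0\le\Delta\big(y-\nabla\Delta(y)/H\big)\le\Delta(y)-|\nabla\Delta(y)|^2/(2H).$$

So $\sqrt{\Delta+\varepsilon}$ has gradient at most $\sqrt{H/2}$ on $\mathcal X_1$, for every $\varepsilon>0$. Letting $\varepsilon\to0$, we see that $\sqrt\Delta$ is Lipschitz there with the same constant. Factoring a difference of squares gives

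$$(\Delta(y)-\Delta(y'))^2\le H|y-y'|^2(\Delta(y)+\Delta(y'))\qquad(y,y'\in\mathcal X_1). \tag{8}$$

*A sublevel estimate.* Every cube $Q\subset\mathcal X_1$ of side $\delta$ satisfies

$$\operatorname{vol}\{y\in Q:\Delta(y)\le\varepsilon\}\le C\delta^{d-1}\varepsilon^{1/m}\qquad\text{for all }\varepsilon>0. \tag{9}$$

This is a standard estimate (see [18]), and we recall the proof. Since $Z_{m+1}=\emptyset$, we can cover $X^*$ by finitely many open balls, on each of which $|\partial_e^k\Delta|\ge c$ for some unit vector $e$ and some $1\le k\le m$. Outside these balls, $\Delta\ge\varepsilon_0$ on $\mathcal X_1$ for some $\varepsilon_0\in(0,1)$. The bound is trivial for $\varepsilon\ge\varepsilon_0$, so let $\varepsilon<\varepsilon_0$.

Suppose that $\{\Delta\le\varepsilon\}$ meets a chord of one of the balls, in its direction $e$, in a set of length $l>0$. That set contains $k+1$ points at mutual distances at least $l/(2k)$. The divided difference of $\Delta$ at these points has modulus at least $c/k!$ and at most $(k+1)\varepsilon(2k/l)^k$. Hence $l\le C\varepsilon^{1/k}\le C\varepsilon^{1/m}$. Integrating over the lines in direction $e$ that meet $Q$ proves (9).

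*Few translates have small regret.* For $r\ge1$, let $A\triangleq\{\theta\in\Theta:\mathbb E_\theta[R_T]\le r\}$. Divide $\Theta$ into equal cubes of side $\delta$, where $Hd\delta^2r\le\sigma^2/40$ and $1/\delta\le C\sqrt r$. Let $Q$ be one of these cubes, and suppose it contains a point $\theta'\in A$. By (8), Lemma 5(i) applies to $\theta'$ and every $\theta\in A\cap Q$. Fubini's theorem gives

$$\tfrac12\operatorname{vol}(A\cap Q)\le\mathbb E_{\theta'}\operatorname{vol}\Big\{\theta\in Q:\sum_{t\le T}\Delta(X_t-\theta)\le4r\Big\}.$$

For every $\theta$ in the set on the right, at least half of the steps have $\Delta(X_t-\theta)\le8r/T$. By (9), the volume of that set is therefore at most

$$\frac2T\sum_{t\le T}\operatorname{vol}\{\theta\in Q:\Delta(X_t-\theta)\le8r/T\}\le C\delta^{d-1}(r/T)^{1/m}.$$

Summing over the $O(\delta^{-d})$ cubes yields $\operatorname{vol}(A)\le C\sqrt r\,(r/T)^{1/m}$. With $r=uT^{2/(2+m)}\ge1$, this becomes

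$$\operatorname{vol}\big\{\theta\in\Theta:\mathbb E_\theta[R_T]\le uT^{2/(2+m)}\big\}\le Cu^{\frac12+\frac1m}. \tag{10}$$

*Conclusion.* By Fatou's lemma and (10), the set of $\theta$ with $\mathbb E_\theta[R_T]=o(T^{2/(2+m)})$ has volume at most $Cu^{1/2+1/m}$ for every $u>0$. It is therefore a null set.

For the last assertion, take $T=2^j$ and $u=2/\ln^2T$. The bounds in (10) are then summable in $j$. The Borel–Cantelli lemma and the monotonicity of $\mathbb E_\theta[R_T]$ in $T$ finish the proof. □

**Theorem 4.** *Let $\ell<\min\{L,d^{-\alpha/2}\}$. For all large $T$ and every algorithm, there is a function $b$ satisfying Assumption 2 with $\mathbb E[R_T]\ge cT^\gamma$.*

*Proof.* Fix $a$ with $\ell<a<\min\{L,d^{-\alpha/2}\}$ and a unit vector $e$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Take $h$ from (6), and put $\delta\triangleq c_0h^{s-\alpha+1}$ for a small constant $c_0\le1/2$. Writing $u$ for $x$ minus the center of $\mathcal X$, define $b_i\triangleq3/4-\Delta_i$, where

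$$\Delta_0\triangleq a|u|^\alpha,\qquad\Delta_1\triangleq\chi(u/h)\,a|u-\delta e|^\alpha+(1-\chi(u/h))\,a|u|^\alpha .$$

For large $T$, both functions take values in $[1/4,3/4]$ and have their maxima in $[\rho,1-\rho]^d$. Clearly $b_0$ satisfies Assumption 2.

To check $b_1$, let $w\triangleq|u-\delta e|$. If $|u|\le h$, then $\Delta_1=aw^\alpha$. Otherwise $w\ge h/2\ge\delta$, and

$$|\Delta_1-aw^\alpha|\le C\delta w^{\alpha-1}\le Cc_0\min\{w^s,w^\alpha\},$$

with $C$ independent of $c_0$. So $b_1$ satisfies Assumption 2 if $c_0$ is small enough.

Since $|u|+\delta\le2|u|+w$, we have $\Delta_0+\Delta_1\ge c(|u|+\delta)^\alpha\ge c\delta^\alpha$. The two functions agree for $|u|\ge2h$. For $|u|\le2h$,

$$(b_0-b_1)^2\le C\delta^2(|u|+\delta)^{2\alpha-2}\le C\delta^2h^{\alpha-2}(\Delta_0+\Delta_1).$$

Thus Lemma 5(ii) applies with $\eta=Ch^{2s-\alpha}$ and $\varepsilon=ch^{\alpha(s-\alpha+1)}$. The theorem follows from (6). □

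For even $\alpha$, the difference $b_1-b_0$ has the form $h^sg_h(u/h)$, where $g_h$ is $\chi$ times a polynomial whose coefficients are bounded uniformly in $h$. Both functions then lie in a fixed Hölder ball of order $s$. So requiring this smoothness everywhere would not improve the rate.

Finally, infinite differentiability alone is not enough for Theorem 1, even when $m$ is finite.

**Proposition 1.** *Let $d=2$ and let $m\ge4$ be even. For every algorithm there is a $C^\infty$ function $b$ with interior maxima, the flattest of order $m$, such that $\limsup_{T\to\infty}\mathbb E[R_T]/T^{a}=\infty$ for every $a<1/2$.*

*Proof.* Let $\mathcal G$ consist of the functions $g\in C^\infty[0,1]$ with $1/2<g<3/4$ that have no maximum at an endpoint, and whose derivatives all vanish at some maximum. It is a relatively open subset of a closed subset of $C^\infty[0,1]$, and hence a Baire space. To $g\in\mathcal G$ associate $b(x)\triangleq g(x_1)-(x_2-1/2)^m$. Its maxima are interior, and the flattest has order $m$.

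For fixed $T$, the expected regret is continuous in $g$. Hence the sets

$$\mathcal G_N\triangleq\{g\in\mathcal G:\ \mathbb E[R_T]\le NT^{1/2-1/N}\text{ for all }T\}$$

are closed. If the proposition fails, they cover $\mathcal G$, and some $\mathcal G_N$ has an interior point $g$.

Let $z$ be a maximum of $g$ at which all derivatives vanish, and let $\chi$ be a one-dimensional cutoff as above. As $\delta\to0$, the function $\chi((\cdot-z)/\delta)(g(z)-g)$ tends to zero in $C^\infty[0,1]$. Adding it to $g$, we may assume that $g$ equals its maximum on an interval.

Choose smooth functions $\psi_0,\psi_1$ with values in $[0,1]$ and disjoint supports in this interval, each equal to $1$ on a subinterval. For $\varepsilon=T^{-1/2}$ and large $T$, both functions $g+\varepsilon\psi_i$ belong to $\mathcal G_N$. The associated payoff functions satisfy $\Delta_0+\Delta_1\ge\varepsilon$ and $|b_0-b_1|\le\varepsilon$. Lemma 5(ii) with $\eta=\varepsilon$ gives $NT^{1/2-1/N}\ge c\sqrt T$ for all large $T$, a contradiction. □

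## 6 Conclusions and Future Work

Among analytic payoff functions with interior maxima, the nondegenerate case studied in [1] has the largest regret exponent. The optimal exponent is $2/(2+m)$, and knowing the function up to a translation is worth only logarithmic factors. Under finite smoothness, part of this gain remains and holds uniformly over the class.

Flat maxima are not generic, and the constants in Theorem 1 cannot be locally uniform in $b$ when $m>2$. Indeed, subtracting a small multiple of $|x-x^*|^2$ makes $m=2$, and Theorem 3 then applies. This also explains why Theorem 1 is compatible with the known $\sqrt T$ minimax lower bounds.

The search in ESC is not computationally efficient. It would be useful to bound the order and degree of the equations in Lemma 2, for instance when $b$ is a polynomial. The exact power of the logarithm in Theorem 1 is open. So is the rate under finite smoothness for anisotropic maxima such as $u^4+v^6$.
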